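# Asymptotic limits of the quadratic assignment procedure for dyadic regression with many controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a studentized statistic and a fixed number of control networks, the multiple regression quadratic assignment procedure (MRQAP) is exact under independence and, under regularity conditions, asymptotically valid under the weak null hypothesis of a zero coefficient. We determine how many controls are compatible with these guarantees and with power at the root-$n$ rate. We consider $n$ units, one tested coefficient and $q$ controls, and assume that a dyad has a well-conditioned second-moment matrix and concentrated quadratic forms. The threshold is $q=3n/4$. If $q/n$ converges to a limit of at least $3/4$, no uniformly valid test has nontrivial worst-case power against coefficients of order $n^{-1/2}$, even when each dyad is exactly Gaussian. If the limit is below $3/4$, the smallest detectable coefficient has order $(3n/4-q)^{-1/2}$, and a conservative permutation test that uses the constant in our assumptions attains it. In contrast, MRQAP with the Wald statistic can over-reject when $q$ has order $n^{1/2}$, even if all controls are pure noise.

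## 1 Introduction to MRQAP with many controls

The quadratic assignment procedure (QAP) tests for association between two networks by relabeling the units of one of them (Mantel, 1967). MRQAP adjusts this comparison for control networks (Krackhardt, 1988; Dekker et al., 2007). Controls accumulate quickly, because each attribute of the units generates pairwise means, similarities and interactions.

Shi and Ding (2024) developed the asymptotic theory of MRQAP. They recommend permuting the network of interest and using a Wald statistic. This test is exact under a strong null hypothesis of independence, and asymptotically valid under the weak null hypothesis of a zero coefficient. Their model requires the error of a dyad to be exogenous only with respect to the regressors of that same dyad. Their theory keeps the number $q$ of controls fixed, as does related work on dyadic regression (Tabord-Meehan, 2019; Graham, 2020). Guo et al. (2026) obtain finite-sample validity by a different route, assuming that the errors are exchangeable given the regressors.

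More is known for other sampling schemes. Cattaneo et al. (2018) allow $q$ proportional to the sample size with independent observations. Wasserman et al. (2013), Eldan (2015) and Kong and Valiant (2018) give lower bounds for regression and inverse-covariance functionals of independent Gaussian data. Mikusheva et al. (2025) study the bias of least squares with many controls and clustered data, extending Nickell (1981).

These results leave a gap for networks. Suppose each dyad is Gaussian. The dyads in a matching are independent, so the $t$-test on $\lfloor n/2\rfloor$ of them has root-$n$ power when $q/n$ stays below $1/2$. With $n$ independent observations, the same holds when $q/n$ stays below $1$. A network has $n(n-1)/2$ dependent observations, and to our knowledge its threshold has not been determined.

We show that the threshold is $3/4$. First, we construct a Gaussian example in which the recommended MRQAP over-rejects when $q$ has order $n^{1/2}$. Second, we prove a lower bound for all tests, which excludes root-$n$ power when $q/n\to\kappa\ge3/4$. It holds for Gaussian dyads with non-degenerate kernels and nearly identity covariance. Third, we attain the order of the bound for every $\kappa<3/4$, for arbitrary kernels satisfying Assumption 2.2 below. The two sides meet because the same constant answers two extremal questions: how little information a network can carry about the distribution of one dyad, and how much a dyadic second-moment matrix can fluctuate.

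Section 2 states the model. Section 3 gives the example, Section 4 the lower bound, and Section 5 the test that attains it. Section 6 discusses what remains open. All proofs are in the supplementary material.

**Notation.** Write $[n]=\{1,\dots,n\}$ and $(n)_r=n(n-1)\cdots(n-r+1)$. For an array $(x_{ij})$, let $\overline x$ be its off-diagonal average. Products of arrays are entrywise. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L^2}$ are the Euclidean or operator norm, the Frobenius norm, and the root mean square. Let $\langle H,H'\rangle=\operatorname{tr}(H^\top H')$. A superscript $\pi$ marks a quantity computed under a uniform random permutation. The symbol $\lesssim$ hides a factor that depends only on the constant $M$ below.

## 2 Basic setting and model for MRQAP

We observe an outcome network $A=(a_{ij})$, a network of interest $B=(b_{ij})$, and control networks $C=(c_{ij})$ with $c_{ij}\in\mathbb R^q$. Put $\mathbf c_{ij}=(1,c_{ij}^\top)^\top$ and $z_{ij}=(a_{ij},b_{ij},\mathbf c_{ij}^\top)^\top\in\mathbb R^d$, where $d=q+3$. Both $q$ and the distribution may change with $n$.

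**Assumption 2.1.** We have $z_{ij}=f(X_i,X_j,\zeta_{ij})$ for $i\ne j$. The features $X_i$ are i.i.d., the errors $\zeta_{ij}=\zeta_{ji}$ are i.i.d. and independent of the features, and $f$ is symmetric in its first two arguments.

**Assumption 2.2.** For a constant $M\ge2$, the eigenvalues of $\Omega=E(z_{12}z_{12}^\top)$ lie in $[1/M,M]$, and $x_{12}=\Omega^{-1/2}z_{12}$ satisfies
$$\operatorname{Var}(x_{12}^\top Hx_{12})\le M\|H\|_F^2\quad\text{for every matrix }H.$$

Assumption 2.2 concerns a single dyad and places no restriction on the dependence between dyads. Its variance condition holds with constant $2$ when $(a_{12},b_{12},c_{12})$ is Gaussian. Let $\mathcal P_n$ be the class of distributions satisfying both assumptions.

Let $\vartheta$ be the coefficient of $b_{12}$ in the population least-squares regression of $a_{12}$ on $(b_{12},\mathbf c_{12})$. The weak and strong null hypotheses are
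$$\mathrm H_{0\mathrm w}:\ \vartheta=0\qquad\text{and}\qquad \mathrm H_{0\mathrm s}:\ B\text{ is independent of }(A,C).$$
The strong null hypothesis of Shi and Ding (2024) implies $\mathrm H_{0\mathrm s}$.

Our negative results use a smaller class $\mathcal G_n\subset\mathcal P_n$. In it, $f$ does not depend on $\zeta_{ij}$, and $(a_{12},b_{12},c_{12})$ is centered Gaussian with covariance eigenvalues in $[1/2,2]$. Each dyad then follows a normal linear model whose error is independent of its own regressors. Hence Assumption 5.1 of Shi and Ding (2024) holds throughout $\mathcal G_n$.

**Definition 2.1 (MRQAP with the permute-$b$ strategy).** For a statistic $W=W(A,B,C)$, let $W^\pi=W(A,B_\pi,C)$ with $B_\pi=(b_{\pi(i)\pi(j)})$. The $p$-value is the fraction of permutations with $W^\pi\ge W$.

Under Assumption 2.1 and $\mathrm H_{0\mathrm s}$, this $p$-value is valid in finite samples for any statistic. The following two examples drive our negative results.

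**Example 2.1 (Pure-noise controls).** Let $G_i,G_i'\sim\mathcal N(0,1)$, uniform signs $S_i$, and $T_i\sim\mathcal N(0,I_q)$ be independent. Set
$$a_{ij}=\frac{G_i+G_j+S_iS_j(G_i'+G_j')}2,\qquad b_{ij}=\frac{G_i+G_j-S_iS_j(G_i'+G_j')}2,\qquad c_{ij}=\frac{T_i+T_j}{\sqrt2}.$$
Then $(a_{12},b_{12},c_{12})\sim\mathcal N(0,I_{q+2})$, so $\mathrm H_{0\mathrm w}$ holds. The controls are independent of $(A,B)$.

**Example 2.2 (Ranked networks).** Let $X_i=(U_i,Z_i)$, where the rank $U_i$ is uniform on $(0,1)$ and $Z_i\in\mathbb R^{q+2}$ may depend on $U_i$. The higher-ranked unit determines the record of a pair:
$$(a_{ij},b_{ij},c_{ij})=Z_i\quad\text{if }U_i>U_j.$$
If $X_i$ has density $p(u,z)$, then a dyad has density $\int_0^12u\,p(u,z)\,du$.

## 3 MRQAP based on the Wald statistic

Let $a^*$ and $b^*$ be the least-squares residuals of $A$ and $B$ on the intercept and the controls. Put $\hat\vartheta=\overline{a^*b^*}/\overline{b^{*2}}$ and $\hat e=a^*-\hat\vartheta b^*$. By the Frisch–Waugh–Lovell theorem, the Wald statistic of Shi and Ding (2024, Section 5) is
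$$W=\frac{n\,(\overline{a^*b^*})^2}{4\hat\eta},\qquad \hat\eta=\frac1n\sum_{i=1}^n\Big(\frac1{n-1}\sum_{j\ne i}\hat e_{ij}b^*_{ij}\Big)^2.$$

**Theorem 3.1 (Failure of the Wald statistic).** In Example 2.1, suppose $q/\sqrt n\to\tau\in[0,\infty)$. Then $W\rightsquigarrow(N-\tau/2)^2$ with $N\sim\mathcal N(0,1)$, whereas the permutation distribution of $W^\pi$ converges to $\chi_1^2$ in probability. The level-$\alpha$ MRQAP therefore rejects the true hypothesis $\mathrm H_{0\mathrm w}$ with limiting probability
$$P(|N-\tau/2|>z_{1-\alpha/2}),$$
where $z_{1-\alpha/2}$ is the standard normal quantile.

At $\alpha=0.05$, the limit is about $0.17$ for $\tau=2$ and $0.52$ for $\tau=4$, and it tends to one as $\tau\to\infty$. In the example, the row means of $A$ and $B$ are positively correlated, and the remaining parts are negatively correlated. The controls absorb a fraction of about $q/n$ of the first contribution and none of the second. Studentization does not remove this bias, and permutation does not reproduce it.

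## 4 A lower bound for all tests

The next theorem applies to every test, whether or not it uses permutations.

**Theorem 4.1 (Lower bound).** Suppose $q/n\to\kappa\in[0,\infty)$. Let $\psi_n$ be possibly randomized tests with
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal G_n:\ \vartheta=0}E_P\psi_n\le\alpha.$$
Write $\mathrm{pow}_n(s)=\inf\{E_P\psi_n:P\in\mathcal G_n,\ \vartheta=s\}$.

1. For every $t>0$,
$$\limsup_{n\to\infty}\ \mathrm{pow}_n(t/\sqrt n)\le\alpha+t\sqrt{(3/4-\kappa)_+}.$$
2. If $\kappa>3/4$, there is a constant $c_\kappa>0$ such that
$$\limsup_{n\to\infty}\ \mathrm{pow}_n\big(n^{-1/2+c_\kappa/\log\log n}\big)\le\alpha.$$

For $\kappa\ge3/4$, the worst-case power against $\vartheta=t/\sqrt n$ does not exceed the level, however large $t$ is.

The proof uses only ranked networks whose covariance is within $o(1)$ of the identity in Frobenius norm. It remains valid if the features and the kernel are revealed. In these networks, every square-integrable function of a dyad has a first-order projection with at least $1/3-o(1)$ of its variance. Collinearity and degeneracy therefore play no part in the obstruction.

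The main step compares a network with an independent sample. For a uniform sign $\xi$ and an observation $O$, measure information by
$$\mathcal I(\xi;O)=E[\{E(\xi\mid O)\}^2].$$
Let $\mathcal C_n$ be the set of covariance matrices $\Gamma$ with $\|\Gamma-I_{q+2}\|_F\le5\log^{-3}n$.

**Proposition 4.1 (Comparison with $3n/4$ independent dyads).** There are integers $m=\{3/4+o(1)\}n$ and ranked networks $P_\Gamma$, $\Gamma\in\mathcal C_n$, with the following properties for large $n$. Under $P_\Gamma$, each dyad is exactly $\mathcal N(0,\Gamma)$. Uniformly over joint distributions of $(\xi,\Gamma)$,
$$\mathcal I(\xi;X_1,\dots,X_n)\le\mathcal I(\xi;Z_1',\dots,Z_m')+o(1),$$
where, given $(\xi,\Gamma)$, the $X_i$ follow $P_\Gamma$ and the $Z_i'$ are i.i.d. $\mathcal N(0,\Gamma)$.

To see where the constant comes from, note that a unit of rank $u$ has weight $2u$ in the dyad density. We can change that density by $h(z)$ if we change the density of rank $u$ by $s(u)h(z)$, with $\int_0^12us(u)\,du=1$. The information about the change is proportional to $\int_0^1s^2$. Its minimum is $3/4$, attained at $s(u)=3u/2$.

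The proof converts this calculation into a comparison with an erasure channel. That device comes from information theory; see Makur and Polyanskiy (2018) and Abbe and Boix-Adserà (2020).

## 5 MRQAP based on leave-dyad-out residuals

### 5.1 Test statistic and its mean squared error

Let $a^\perp_{ij}$ and $b^\perp_{ij}$ be the population residuals of $a_{ij}$ and $b_{ij}$ on $\mathbf c_{ij}$. The partial covariance is $\theta=E(a_{12}^\perp b_{12}^\perp)=\vartheta E\{(b_{12}^\perp)^2\}$. On $\mathcal P_n$, it vanishes under $\mathrm H_{0\mathrm w}$ and satisfies $|\theta|\ge|\vartheta|/M$.

Set $J=\lceil\log^2n\rceil$, and suppose $n\ge2J+2$. For a list of disjoint dyads $e_1,\dots,e_J$, start from $\gamma_0=0$ and compute
$$\gamma_l=\gamma_{l-1}+M^{-1}\mathbf c_{e_l}(a_{e_l}-\mathbf c_{e_l}^\top\gamma_{l-1}),\qquad l\in[J].$$
Let $\hat\gamma_{ij}$ be the average of $\gamma_J$ over all such lists that avoid units $i$ and $j$. Define
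$$\tilde a_{ij}=a_{ij}-\mathbf c_{ij}^\top\hat\gamma_{ij},\qquad\hat\theta=\overline{\tilde ab}.$$
The network $(\tilde a_{ij})$ depends only on $(A,C)$, so $\hat\theta$ is an ordinary Mantel statistic between it and $B$. The construction estimates a polynomial approximation to a matrix inverse without bias. For independent observations, this idea appears in higher-order influence functions (Robins et al., 2008) and in Kong and Valiant (2018).

**Theorem 5.1 (Mean squared error of $\hat\theta$).** Suppose $q/n\to\kappa<3/4$, and put $\Delta_n=(3n/4-q)^{-1/2}$. There is a constant $K_M$, depending only on $M$, such that for all large $n$,
$$\sup_{P\in\mathcal P_n}E_P(\hat\theta-\theta)^2\le K_M\Delta_n^2.$$
If $\kappa=0$, then $\|\hat\theta-\overline{a^\perp b^\perp}\|_{L^2}=o(n^{-1/2})$ uniformly over $\mathcal P_n$.

When $q=o(n)$, the statistic is thus asymptotically equivalent to the one that knows the coefficients of all controls.

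The key to the theorem is Lemma B.1. It shows that the variance operator of the linear part of a dyadic second-moment matrix has norm at most $\{4/3+o(1)\}d/n$ as $d\to\infty$, whatever the kernel. The usual bound by a matching has $2$ in place of $4/3$ and would stop at $q=n/2$.

### 5.2 The permutation test and its properties

**Definition 5.1.** Apply Definition 2.1 with $W=|\hat\theta|$. Reject if the $p$-value is at most $\alpha$ and $|\hat\theta|>(K_M/\alpha)^{1/2}\Delta_n$.

**Theorem 5.2 (Validity and power).** Suppose $q/n\to\kappa<3/4$. The test $\psi_n$ in Definition 5.1 has the following properties.

1. Under Assumption 2.1 and $\mathrm H_{0\mathrm s}$, its rejection probability is at most $\alpha$ for every $n$ at which it is defined.
2. For all large $n$, its rejection probability is at most $\alpha$ for every $P\in\mathcal P_n$ satisfying $\mathrm H_{0\mathrm w}$.
3. For every $t>0$,
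$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n:\ |\vartheta|\ge t\Delta_n}E_P(1-\psi_n)\lesssim\frac1{\alpha t^2}.$$

Table 1 combines Theorems 4.1 and 5.2. It applies to every model between $\mathcal G_n$ and $\mathcal P_n$. In particular, it applies to the dyadic linear model of Shi and Ding (2024) under Assumption 2.2.

**Table 1.** Smallest $|\vartheta|$ that a uniformly valid test can detect with a fixed power in $(\alpha,1)$, when $q/n\to\kappa$.

| Number of controls | Smallest detectable coefficient |
|---|---|
| $\kappa<3/4$ | of order $(3n/4-q)^{-1/2}$, with constants free of $\kappa$ |
| $\kappa=3/4$ | larger than every multiple of $n^{-1/2}$ |
| $\kappa>3/4$ | at least $n^{-1/2+c_\kappa/\log\log n}$ |

## 6 Discussion

Under Assumptions 2.1 and 2.2, finite-sample validity under independence, uniform validity under the weak null hypothesis, and root-$n$ power can be combined exactly when $\lim q/n<3/4$. The requirement of finite-sample validity does not move this threshold. Neither does the knowledge that each dyad is Gaussian.

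Several questions remain. First, the test in Definition 5.1 serves to show that the lower bound is sharp. It is conservative, it uses $M$, and direct evaluation of its statistic takes superpolynomial time. A fast studentized version would be valuable. Second, we have not determined the exact rate for $\kappa\ge3/4$. Third, we test one coefficient, and a growing number of tested networks may impose a different limit.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 30.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.*, 234.

Barbour, A. D. and Chen, L. H. Y. (2005). The permutation distribution of matrix correlation statistics. In *Stein's Method and Applications*.

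Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.*, 113.

Dekker, D., Krackhardt, D. and Snijders, T. A. B. (2007). Sensitivity of MRQAP tests to collinearity and autocorrelation conditions. *Psychometrika*, 72.

Eldan, R. (2015). An efficiency upper bound for inverse covariance estimation. *Israel J. Math.*, 207.

Graham, B. S. (2020). Dyadic regression. In *The Econometric Analysis of Network Data*.

Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Hartley, H. O. and David, H. A. (1954). Universal bounds for mean range and extreme observation. *Ann. Math. Statist.*, 25.

Kittaneh, F. (2002). Norm inequalities for sums of positive operators. *J. Operator Theory*, 48.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

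Krackhardt, D. (1988). Predicting with networks: nonparametric multiple regression analysis of dyadic data. *Social Networks*, 10.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory*, 64.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Research*, 27.

Mikusheva, A., Sølvsten, M. and Jing, B. (2025). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 262.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

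Shi, L. and Ding, P. (2024). Asymptotic theory of the quadratic assignment procedure for dyadic data analysis. arXiv:2411.00947.

Tabord-Meehan, M. (2019). Inference with dyadic data: asymptotic behavior of the dyadic-robust $t$-statistic. *J. Bus. Econom. Statist.*, 37.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wasserman, L., Kolar, M. and Rinaldo, A. (2013). Estimating undirected graphs under weak assumptions. arXiv:1309.6933.

# Supplementary material

Section A collects standard facts. Section B proves the matrix inequalities behind Theorem 5.1. Section C proves the main results.

## A Review of some standard results

**Gaussian tails.** If $g\sim\mathcal N(0,I_q)$, then $P(\|g\|>2\sqrt q)\le e^{-q/2}$. By the Hanson–Wright inequality (Vershynin, 2018), there is an absolute constant $c>0$ such that
$$P\big(|g^\top Hg-\operatorname{tr}H|>t\|H\|_F\big)\le2e^{-ct},\qquad t\ge1.\tag{A.1}$$

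**Wishart spectra** (Bai and Silverstein, 2010). Let $\mathbf C_0$ be an $m\times q$ standard Gaussian matrix with $m/q\to y\in(0,\infty)$. The spectral distribution of $\mathbf C_0\mathbf C_0^\top/q$ converges in probability to a distribution with mass $(1-1/y)_+$ at zero. The largest eigenvalue converges to $(1+\sqrt y)^2$. If $y<1$, the smallest converges to $(1-\sqrt y)^2$.

**Permutation moments.** For symmetric arrays $a,b$ and $n\ge4$, the mean and variance formulas of Barbour and Chen (2005), restated in Shi and Ding (2024, Lemma C.1), give
$$E^\pi\big(\overline{ab_\pi}\big)^2\lesssim\overline{b^2}\,\big(\overline a^{\,2}+\overline{a^2}/n\big).\tag{A.2}$$

**Information about a sign.** For any test $\psi(O)$,
$$E(\psi\mid\xi=1)-E(\psi\mid\xi=-1)=E\{\xi(2\psi-1)\}\le\mathcal I(\xi;O)^{1/2}.\tag{A.3}$$
Also, $1-\mathcal I(\xi;O)$ is the minimum of $E\{\xi-f(O)\}^2$ over functions $f$ with values in $[-1,1]$. Hence randomized processing of $O$ cannot increase $\mathcal I$. A change of $\varepsilon$ in the joint distribution, in total variation, changes $\mathcal I$ by at most $4\varepsilon$. Finally, if $O$ has density $p_\pm$ given $\xi=\pm1$, then
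$$\mathcal I(\xi;O)=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\frac14\int(p_+-p_-)\log\frac{p_+}{p_-},\tag{A.4}$$
because the logarithmic mean is at most the arithmetic mean.

## B Results on dyadic second-moment matrices

Under Assumptions 2.1 and 2.2, put
$$x_{ij}=\Omega^{-1/2}z_{ij},\qquad\Xi_{ij}=x_{ij}x_{ij}^\top-I,\qquad Y_i=2E(\Xi_{ij}\mid X_i).$$
The linear part of the average of the $\Xi_{ij}$ is $n^{-1}\sum_iY_i$. By Jensen's inequality, $\operatorname{Var}\langle H,Y_i\rangle\le4M\|H\|_F^2$.

### B.1 The variance operator

**Lemma B.1.** For every matrix $H$,
$$\|E(Y_1HY_1)\|_F\le4\big(\sqrt{d/3}+\sqrt M+1\big)^2\|H\|_F.$$

*Proof.* Let $Q_i=E(x_{ij}x_{ij}^\top\mid X_i)$ and $\mathcal T(H)=E(Q_1HQ_1)$. Then $E(Y_1HY_1)=4\{\mathcal T(H)-H\}$. The operator $\mathcal T=E(Q_1\otimes Q_1)$ is positive semidefinite. It therefore suffices to prove
$$\eta:=\langle H,\mathcal T(H)\rangle\le\big(\sqrt{d/3}+\sqrt M+1\big)^2\quad\text{when }\|H\|_F=1.$$

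If $H=\sum_ks_ku_kv_k^\top$ is a singular value decomposition, then
$$\langle H,Q_1HQ_1\rangle=\sum_{k,l}s_ks_l(u_k^\top Q_1u_l)(v_k^\top Q_1v_l).$$
This is at most the average of its values at $\sum_ks_ku_ku_k^\top$ and $\sum_ks_kv_kv_k^\top$. So we may assume $H\succeq0$.

Let $y=H^{1/2}x_{12}$ and $N_i=E(yy^\top\mid X_i)$ for $i=1,2$. The matrices $N_1,N_2$ are i.i.d. with mean $H$, and
$$E\|N_i\|^2\le E\operatorname{tr}N_i^2=E(y^\top N_iy)=\eta.$$
The variable $\|y\|^2$ has mean $\operatorname{tr}H\le\sqrt d$ and variance at most $M$. By Cauchy–Schwarz,
$$2\eta\le E\big(\|y\|^2\|N_1+N_2\|\big)\le\sqrt d\,E\|N_1+N_2\|+2\sqrt{M\eta}.\tag{B.1}$$

Next,
$$\|N_1+N_2\|\le\max(\|N_1\|,\|N_2\|)+\|N_1^{1/2}N_2^{1/2}\|.$$
This known inequality (see Kittaneh, 2002) follows by writing $N_1+N_2=RR^\top$ with $R=(N_1^{1/2},N_2^{1/2})$, and splitting $R^\top R$ into its diagonal and off-diagonal blocks. By independence, the last term has mean at most $\{E\operatorname{tr}(N_1N_2)\}^{1/2}=\|H\|_F=1$. If $\chi$ is the quantile function of $\|N_1\|$, then, as in Hartley and David (1954),
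$$E\max(\|N_1\|,\|N_2\|)=\int_0^12u\chi(u)\,du\le2\sqrt{\eta/3}.$$
Thus (B.1) gives $\eta\le(\sqrt{d/3}+\sqrt M)\sqrt\eta+\sqrt d/2$. This inequality fails whenever $\sqrt\eta>\sqrt{d/3}+\sqrt M+1$. ∎

### B.2 Products of independent matrices in different orders

The next lemma shows that summing over all $r!$ orders of a product costs only a constant factor. The smallness of crossing terms is familiar from Bandeira et al. (2023). The use of an acyclic orientation follows Mingo and Speicher (2012).

**Lemma B.2.** Let $V_1,\dots,V_r$ be independent, centered, real symmetric $d\times d$ random matrices with
$$\operatorname{Var}\langle H,V_l\rangle\le\nu\|H\|_F^2,\qquad\|E(V_lHV_l)\|_F\le\sigma\|H\|_F\quad\text{for all real }H.$$
Assume $\nu\ge1$, $d\le\sigma$ and $16r^2\nu\sqrt d\le\sigma$. Let $u,v$ be complex vectors and $D$ a complex matrix, each of norm at most one. For a permutation $\pi$ of $[r]$, put $\Psi_\pi=u^\top V_{\pi(1)}DV_{\pi(2)}\cdots DV_{\pi(r)}v$. Then
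$$\sum_\pi|E(\Psi_{\mathrm{id}}\Psi_\pi^\dagger)|\le768\,\nu^2\sigma^{r-1},$$
where $\dagger$ denotes complex conjugation.

*Proof.* For $r=1$, the left side is at most $\nu$. Suppose $r\ge2$.

**Step I. Write the expectation as a contraction.** Place the four-index tensor $E(V_l\otimes V_l)$ at vertex $l$. Two of its indices lie on the path $1,\dots,r$, and two lie on the path $\pi(1),\dots,\pi(r)$. The expectation contracts these tensors along the two paths. Each edge carries $D$ or its conjugate, and the four loose ends carry vectors of norm at most one.

Fix any ordering of the vertices. Orient each edge from the earlier vertex to the later one, and regard loose ends as outgoing. Each tensor is then a linear map from its incoming indices to its outgoing indices. Apply these maps in order, tensored with identities on the other open indices. This bounds the absolute value of the contraction by the product of their operator norms.

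**Step II. Bound each vertex.** If a vertex has one incoming index on each path, its map is $H\mapsto E(V_lHV_l)$, which has norm at most $\sigma$.

If one index is contracted with a unit vector $w$, the remaining tensor has Frobenius norm at most $\nu\sqrt d$. Indeed, its $d$ slices are the images of $w\mathbf e_j^\top$, $j\in[d]$, under the covariance operator of $V_l$, whose norm is at most $\nu$. Consequently, a vertex with one or three incoming indices contributes at most $\nu\sqrt d$. So do vertices $1$ and $r$, in any orientation, after they absorb $u$ and $v$.

Put $\varepsilon=\nu\sqrt d/\sigma\le1/(16r^2)$. In the natural ordering, each vertex $2,\dots,r-1$ has exactly one incoming index on the first path. It contributes at most $\sigma$ if it has two incoming indices in total, and at most $\varepsilon\sigma$ otherwise.

**Step III. Gain from broken pairs.** For $2\le l\le r-2$, call $\{l,l+1\}$ broken if it is not an edge of the second path. If there are $k$ broken pairs, choose at least $k/2$ disjoint ones.

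Whenever both vertices of a chosen pair have two incoming indices, swap them in the ordering. This reverses only the single edge between them, and their numbers of incoming indices become three and one. Every chosen pair now contains a vertex that contributes at most $\varepsilon\sigma$. Hence
$$|E(\Psi_{\mathrm{id}}\Psi_\pi^\dagger)|\le\nu^2d\,\sigma^{r-2}\varepsilon^{k/2}.$$

**Step IV. Count permutations.** Cut $1,\dots,r$ at the broken pairs, after $1$, and before $r$. This leaves at most $k+3$ runs. Each run appears in $\pi$ as a contiguous block, forward or backward. So at most $\binom rk2^{k+3}(k+3)!$ permutations have $k$ broken pairs. Finally,
$$\sum_{k\ge0}8\,\frac{(k+3)!}{k!}(2r\sqrt\varepsilon)^k=48(1-2r\sqrt\varepsilon)^{-4}\le768,$$
and $d\le\sigma$. ∎

### B.3 Averages over matchings

Let $\mathcal U_r(u,D,v)$ be the average of $u^\top\Xi_{e_1}D\Xi_{e_2}\cdots D\Xi_{e_r}v$ over all lists of $r$ disjoint dyads.

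**Lemma B.3.** Suppose $q/n\to\kappa$ and $4\kappa/3<\rho<1$. For all large $n$, the following holds uniformly over $\mathcal P_n$, $1\le r\le J+1$, and complex $u,D,v$ of norm at most one. There is a decomposition $\mathcal U_r=\mathcal U_r^0+\mathcal R_r$, in which the $\mathcal U_r^0$ are orthogonal for different $r$ and
$$\|\mathcal U_r^0\|_{L^2}\lesssim\rho^{(r-1)/2}n^{-1/2},\qquad\|\mathcal R_r\|_{L^2}\lesssim r\rho^{(r-1)/2}n^{-3/4}.$$

*Proof.* By Lemma B.1, the $Y_i$ satisfy the conditions of Lemma B.2 with $\nu=4M$ and $\sigma=\rho n$, for large $n$.

Write $\Xi_{ij}=(Y_i+Y_j)/2+\Xi'_{ij}$. The matrices $\Xi'_{ij}$ are uncorrelated across distinct dyads, and $\operatorname{Var}\langle H,\Xi'_{ij}\rangle\le M\|H\|_F^2$. Expanding gives $\mathcal U_r=\sum_{S\subset[r]}\mathcal U_{r,S}$. Here $\mathcal U_{r,S}$ averages products with a factor $\Xi'_{ij}$ at each position in $S$ and a factor $Y_i$ at every other position, all units being distinct.

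Take $\mathcal U_r^0=\mathcal U_{r,\emptyset}$. Products of the $Y_i$ over different sets of units are orthogonal. This gives orthogonality across $r$. It also gives, with $V_l=Y_l$,
$$E|\mathcal U_r^0|^2=\frac1{(n)_r}\sum_\pi E(\Psi_{\mathrm{id}}\Psi_\pi^\dagger)\lesssim\frac{\rho^{r-1}}n,$$
because $(n)_r\ge n^r/2$.

Now let $|S|=s\ge1$ and $n_0=\lceil n^{3/4}\rceil$. Choose $2s$ disjoint sets $I_l,I_l'$, $l\in S$, of $n_0$ units each. Restrict the dyad at position $l\in S$ to $I_l\times I_l'$, and restrict the other positions to the remaining $n'=n-2sn_0$ units. Averaging this restricted statistic over all choices of the sets recovers $\mathcal U_{r,S}$. By Jensen's inequality, it suffices to bound the restricted statistic.

In it, position $l\in S$ carries the average $\Xi_l''$ of $\Xi'_{ij}$ over $I_l\times I_l'$. These averages are independent of each other and of the remaining $Y_i$. The matrix $V_l=n_0\Xi_l''/\sqrt M$ has covariance operator of norm at most one. Thus $\|E(V_l\otimes V_l)\|_F\le d\le\sigma$, and $V_l$ satisfies the conditions of Lemma B.2.

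Only permutations that fix $S$ pointwise contribute to the second moment. Since $(n')_{r-s}\ge n^{r-s}/2$,
$$E|\mathcal U_{r,S}|^2\lesssim\frac{(M/n_0^2)^s\sigma^{r-1}}{n^{r-s}}\le\frac{\rho^{r-1}}n\,(Mn^{-1/2})^s.$$
Sum the square roots over nonempty $S$, and use $(1+\sqrt Mn^{-1/4})^r-1\lesssim rn^{-1/4}$. ∎

## C Proofs of the main results

### C.1 Lemma on independent Gaussian samples

Proposition 4.1 requires priors supported very close to the identity. The following lemma supplies them. Like the lower bound of Kong and Valiant (2018), it hides a change of residual variance in unknown eigendirections of the design.

**Lemma C.1.** Suppose $m/n\to3/4$ and $q/n\to\kappa\in[0,\infty)$. In each case below, there are distributions of $(\xi,\Gamma)$ such that $\xi$ is a uniform sign, $\Gamma\in\mathcal C_n$, and the coefficient $\vartheta$ under $\Gamma$ equals $0$ if $\xi=-1$ and $\vartheta_n$ if $\xi=1$. Write $\mathcal I_n$ for the information about $\xi$ in $m$ independent draws from $\mathcal N(0,\Gamma)$.

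1. For $\vartheta_n=t/\sqrt n$ and any $\varepsilon>0$, we can achieve $\limsup_n\mathcal I_n\le t^2\{(3/4-\kappa)_++\varepsilon\}$.
2. For $\kappa>3/4$ and $\vartheta_n=n^{-1/2+c_\kappa/\log\log n}$, with a suitable $c_\kappa>0$, we can achieve $\mathcal I_n\to0$.

*Proof.* **Step I. A rational function.** Let $s=\log^{-5}n$ and $\delta=2\vartheta_n/(1-\vartheta_n)$. Take a constant $L\ge1$ and an integer $0\le k\le\log n/(24\log\log n)$, both specified in Step IV. By partial fractions,
$$g(\lambda):=\frac{(1-\lambda/L)^k}{\prod_{j=1}^k(1+js\lambda)}=1+\sum_{j=1}^kw_j\frac\lambda{1+js\lambda}.$$
Evaluating at the poles gives, for large $n$,
$$|w_j|=js\Big(1+\frac1{Ljs}\Big)^k\prod_{l\ne j}\frac j{|j-l|}\le(2/s)^k\le n^{1/4}.$$
Let $w_j^+$ and $w_j^-$ be the positive and negative parts of $w_j$.

**Step II. The priors.** For $v_1,\dots,v_k\in\mathbb R^q$, put $\Lambda=I+\sum_jjs\,v_jv_j^\top$. Independently of $\xi$, draw $(v_1,\dots,v_k)$ from the density proportional to
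$$(\det\Lambda)^{-m/2}\exp\Big(-\frac q2\sum_j\|v_j\|^2\Big).$$
Set $\beta_\pm=\sum_j(\delta w_j^\pm)^{1/2}v_j$, $\sigma_+^2=1+\delta$ and $\sigma_-^2=1$. Given these parameters, let
$$c\sim\mathcal N(0,\Lambda^{-1}),\qquad y\mid c\sim\mathcal N(\beta_\xi^\top c,\sigma_\xi^2),$$
and let $y'\sim\mathcal N(0,1)$ be independent of $(c,y)$. Put $a=(y+y')/\sqrt2$ and $b=(y-y')/\sqrt2$, and let $\Gamma$ be the covariance of $(a,b,c)$. Then $\vartheta=(\sigma_\xi^2-1)/(\sigma_\xi^2+1)$, which equals $0$ or $\vartheta_n$ as required.

**Step III. Integrate out the parameters.** Let $\mathbf C$ be the $m\times q$ matrix of sampled controls, and put $G=\mathbf C\mathbf C^\top/q$. The determinant in the prior cancels the one in the likelihood. Hence, given $\mathbf C$, the $v_j$ are independent with
$$v_j\sim\mathcal N\big(0,(qI+js\,\mathbf C^\top\mathbf C)^{-1}\big).$$

These covariances are at most $I/q$. So the event $\mathcal E=\{\max_j\|v_j\|\le2\}$ has probability at least $1-ke^{-q/2}$. On $\mathcal E$, for large $n$,
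$$\|\Lambda^{-1}-I\|_F\le\|\Lambda-I\|_F\le4k^2s\le4\log^{-3}n,\qquad\|\beta_\pm\|\le2kn^{-1/24},$$
where we used $\delta\le n^{-1/3}$. Thus $\Gamma\in\mathcal C_n$ on $\mathcal E$. For our choices of $k$, we have $P(\mathcal E)\to1$. We condition the prior on $\mathcal E$ at the end, which keeps $\xi$ uniform and changes $\mathcal I_n$ by $o(1)$.

Given $\mathbf C$ and $\xi=\pm1$, the vector of sampled $y$'s is exactly $\mathcal N(0,f_\pm(G))$, where
$$f_\pm(\lambda)=\sigma_\pm^2+\delta\sum_jw_j^\pm\frac\lambda{1+js\lambda}.$$
We have $f_\pm\ge1$ on $[0,\infty)$ and $f_+-f_-=\delta g$. If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $G$, the last integral in (A.4) equals
$$\frac12\sum_i\frac{\{f_+(\lambda_i)-f_-(\lambda_i)\}^2}{f_+(\lambda_i)f_-(\lambda_i)}.$$
The matrix $\mathbf C$ is independent of $\xi$, and the sampled $y'$ are independent of everything else. Therefore
$$\mathcal I_n\le E\min\Big\{1,\ \frac{\delta^2}8\sum_{i=1}^mg(\lambda_i)^2\Big\}+o(1).\tag{C.1}$$

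**Step IV. Choose $L$ and $k$.** If $\kappa=0$, take $k=0$. The sum in (C.1) is then $m$, and part 1 follows from $n\delta^2\to4t^2$.

If $\kappa>0$, take $L=1+\{1+\sqrt{3/(4\kappa)}\}^2$. Write $\mathbf C=\mathbf C_0\Lambda^{-1/2}$ with $\mathbf C_0$ standard Gaussian, and let $\lambda_i^0$ be the ordered eigenvalues of $\mathbf C_0\mathbf C_0^\top/q$. On $\mathcal E$, we have $I\preceq\Lambda\preceq2I$. So with probability tending to one, $\lambda_i^0/2\le\lambda_i\le\lambda_i^0\le L$ for all $i$, and
$$\sum_ig(\lambda_i)^2\le\sum_i\{1-\lambda_i^0/(2L)\}^{2k}.$$
For fixed $k$, the right side divided by $n$ converges in probability. As $k\to\infty$, its limit decreases to $\frac34(1-4\kappa/3)_+=(3/4-\kappa)_+$. A large fixed $k$ proves part 1.

If $\kappa>3/4$, the smallest $\lambda_i^0$ has a positive limit. With probability tending to one, the sum is then at most $me^{-2c_1k}$, where $c_1>0$ depends only on $\kappa$. Take $k=\lfloor\log n/(24\log\log n)\rfloor$ and $c_\kappa=c_1/48$. Then $\delta^2me^{-2c_1k}\to0$, which proves part 2. ∎

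### C.2 Proof of Theorem 3.1

**Step I. The residuals.** For a symmetric array $x$, define $x^\circ\in\mathbb R^n$ by $x_i^\circ=(n-2)^{-1}\sum_{j\ne i}(x_{ij}-\overline x)$. The projection of $x$ on the additive arrays is $(\overline x+x_i^\circ+x_j^\circ)$. For $u,v\perp\mathbf 1$, the off-diagonal average of $(u_i+u_j)(v_i+v_j)$ equals $2(n-2)u^\top v/\{n(n-1)\}$.

Let $\Pi$ project onto the span of the centered columns of $(T_1,\dots,T_n)^\top$. It follows that
$$a^*_{ij}=a_{ij}-\overline a-(\Pi a^\circ)_i-(\Pi a^\circ)_j,$$
and likewise for $b^*$. Moreover,
$$\overline{a^*b^*}=\overline{(a-\overline a)(b-\overline b)}-\frac{2(n-2)}{n(n-1)}\,a^{\circ\top}\Pi b^\circ.\tag{C.2}$$

**Step II. The random projection.** The range of $\Pi$ is a uniform $q$-dimensional subspace of $\mathbf 1^\perp$, independent of $(A,B)$. For fixed $u\perp\mathbf 1$, rotation invariance gives
$$\Pi u=\lambda u+\sqrt{\lambda(1-\lambda)}\,\|u\|w.$$
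Here $\lambda\sim\mathrm{Beta}\{q/2,(n-1-q)/2\}$, and $w$ is a uniform unit vector orthogonal to $u$ and $\mathbf 1$. We have $E\lambda=q/(n-1)$, $\operatorname{Var}\lambda\le2q/(n-1)^2$, and $\max_i|w_i|=O_P(\sqrt{\log n/n})$.

The entries of $A,B,a^\circ,b^\circ$ are uniformly $O_P(\sqrt{\log n})$, and $\|a^\circ\|,\|b^\circ\|=O_P(\sqrt n)$. Hence the entries of $\Pi a^\circ$ and $\Pi b^\circ$ are uniformly $O_P(n^{-1/4}\sqrt{\log n})$. By polarization,
$$a^{\circ\top}\Pi b^\circ=\frac q{n-1}\,a^{\circ\top}b^\circ+O_P(\sqrt q).$$
Substituting in (C.2) gives
$$\sqrt n\,\overline{a^*b^*}=\sqrt n\,\overline{(a-\overline a)(b-\overline b)}-2\tau\,\frac{a^{\circ\top}b^\circ}n+o_P(1).\tag{C.3}$$
In particular, $\hat\vartheta=O_P(n^{-1/2})$. Thus $\hat e_{ij}b^*_{ij}-(a_{ij}-\overline a)(b_{ij}-\overline b)=o_P(1)$ uniformly in $i,j$, and $\hat\eta$ differs by $o_P(1)$ from the variance estimator without controls. The same statements hold with $B_\pi$ in place of $B$, jointly over the data and $\pi$.

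**Step III. The two limits.** The kernels of $A$ and $B$ both have first-order projection $G_i/2$, of variance $1/4$. Their product has first-order projection $(G_i^2-G_i'^2)/4$, also of variance $1/4$. Both kernels are bounded by $|G_i|+|G_i'|+|G_j|+|G_j'|$. Theorems 3.1–3.4 of Shi and Ding (2024) therefore apply to $(A,B)$.

Under sampling, they show that the first term on the right of (C.3) converges to $\mathcal N(0,1)$ and that $\hat\eta\to1/4$. Both $a_i^\circ$ and $b_i^\circ$ differ from $G_i/2$ by $O(n^{-1/2})$ in $L^2$, so $a^{\circ\top}b^\circ/n\to1/4$. This gives $W\rightsquigarrow(N-\tau/2)^2$.

Under permutation, the first term converges to $\mathcal N(0,1/4)$, and the proof of their Theorem 3.4 gives $\hat\eta^\pi\to1/16$. Also, $n^{-1}\sum_ia_i^\circ b^\circ_{\pi(i)}=O_P(n^{-1/2})$. The permutation distribution of $W^\pi$ therefore converges to $\chi_1^2$ in probability. The rejection probability follows because both limits are continuous. ∎

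### C.3 Proof of Proposition 4.1

**Step I. Construct $P_\Gamma$.** Let $\mu=\mathcal N(0,I_{q+2})$, let $\ell$ be the density of $\mathcal N(0,\Gamma)$ with respect to $\mu$, and put $\eta=1/\log n$. Under either distribution, $\log\ell$ has mean $O(\log^{-6}n)$. Its centered part is a Gaussian quadratic form of Frobenius norm $O(\log^{-3}n)$. By (A.1), the set $\mathcal A=\{|\ell-1|\le\eta\}$ has probability $1-O(e^{-c\log^2n})$ under both distributions, for some $c>0$, uniformly over $\mathcal C_n$.

Define
$$h_\Gamma=\{\ell-1-E_\mu(\ell-1\mid\mathcal A)\}\,1_{\mathcal A}.$$
Then $\int h_\Gamma\,d\mu=0$ and $|h_\Gamma|\le2\eta$. Since $\int(\ell-1)\,d\mu=0$,
$$\int|\ell-1-h_\Gamma|\,d\mu\le2\int_{\mathcal A^c}|\ell-1|\,d\mu=o(1/n).\tag{C.4}$$

Let $P_\Gamma$ be the ranked network in which $(U,Z)$ has density
$$p_\Gamma(u,z)=\ell(z)+(3u/2-1)h_\Gamma(z)$$
with respect to $du\,d\mu(z)$. For large $n$, we have $p_\Gamma\ge(1-3\eta)\ell\ge0$. For each $u$, it integrates to one in $z$, so $U$ is uniform. Because $\int_0^12u(3u/2-1)\,du=0$, the density of a dyad is exactly $\ell$.

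We also verify the non-degeneracy claimed in Section 4. The first-order projection of a function $F$ of a dyad is $UF(Z)$ plus a function of $U$. Its variance is at least
$$E[U^2\operatorname{Var}\{F(Z)\mid U\}]\ge\frac{1-3\eta}3\operatorname{Var}_{\mathcal N(0,\Gamma)}(F).$$

**Step II. Two auxiliary experiments.** Given $(\xi,\Gamma)$, draw the following observations independently.

- The observation $O_i$ has density $1+(3u/2)h_\Gamma(z)$ with respect to $du\,d\mu(z)$.
- The observation $O_i'$ is blank with probability $1-p_n$, and otherwise has density $1+h_\Gamma$ with respect to $\mu$.

Here
$$p_n=\frac34\cdot\frac{1+2\eta}{1-3\eta},\qquad m=\lceil np_n+n^{2/3}\rceil.$$
By (C.4), the distributions of $(O_1,\dots,O_n)$ and $(X_1,\dots,X_n)$ are within $o(1)$ in total variation. With probability tending to one, at most $m$ of the $O_i'$ are not blank. By (C.4) again, $(O_1',\dots,O_n')$ can be simulated from $(Z_1',\dots,Z_m')$ up to $o(1)$ in total variation. It remains to prove
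$$\mathcal I(\xi;O_1,\dots,O_n)\le\mathcal I(\xi;O_1',\dots,O_n').\tag{C.5}$$

**Step III. Replace one observation at a time.** Let $\mathcal F=(O_1,\dots,O_{i-1},O'_{i+1},\dots,O'_n)$, and put
$$\phi(z)=\operatorname{Cov}\{\xi,h_\Gamma(z)\mid\mathcal F\},\qquad h_0(z)=E\{h_\Gamma(z)\mid\mathcal F\}.$$
By Bayes' formula, observing $O_i=(u,z)$ changes the conditional mean of $\xi$ by
$$\frac{(3u/2)\phi(z)}{1+(3u/2)h_0(z)}.$$
This increment is orthogonal to $E(\xi\mid\mathcal F)$. Since $|h_0|\le2\eta$,
$$\mathcal I(\xi;\mathcal F,O_i)-\mathcal I(\xi;\mathcal F)=E\iint\frac{(3u/2)^2\phi^2}{1+(3u/2)h_0}\,du\,d\mu\le\frac{3/4}{1-3\eta}\,E\int\phi^2\,d\mu.$$
The same calculation gives
$$\mathcal I(\xi;\mathcal F,O_i')-\mathcal I(\xi;\mathcal F)=p_nE\int\frac{\phi^2}{1+h_0}\,d\mu\ge\frac{p_n}{1+2\eta}\,E\int\phi^2\,d\mu.$$
The two right sides are equal. So replacing $O_i$ by $O_i'$ cannot decrease the information. Doing this for $i=n,\dots,1$ proves (C.5). ∎

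### C.4 Proof of Theorem 4.1

Take $m$ from Proposition 4.1. Draw $(\xi,\Gamma)$ as in Lemma C.1, and generate the data from $P_\Gamma$, which belongs to $\mathcal G_n$ for large $n$. The networks are functions of $X_1,\dots,X_n$. By (A.3) and Proposition 4.1,
$$\mathrm{pow}_n(\vartheta_n)\le E(\psi_n\mid\xi=1)\le E(\psi_n\mid\xi=-1)+\{\mathcal I_n+o(1)\}^{1/2}.$$
The first term on the right is at most $\alpha+o(1)$. Both parts now follow from Lemma C.1, letting $\varepsilon\to0$ in part 1. ∎

### C.5 Proof of Theorem 5.1

**Step I. A product formula.** Let $\Pi_c$ project onto the last $q+1$ coordinates of $\mathbb R^d$, and put $N=\Omega^{1/2}\Pi_c\Omega^{1/2}$. The nonzero eigenvalues of $N$ are those of $E(\mathbf c_{12}\mathbf c_{12}^\top)$, so they lie in $[1/M,M]$.

Put $v_l=\Omega^{1/2}(1,0,-\gamma_l^\top)^\top$ and $v=v_0$. The recursion in Section 5.1 becomes
$$v_l=\{I-M^{-1}N(I+\Xi_{e_l})\}v_{l-1}.$$
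For a vector $u$ with $\|u\|\le\sqrt M$, let $\hat\theta(u)$ be the off-diagonal average of $(u^\top x_{ij})\tilde a_{ij}$, and let $\theta(u)=E\{(u^\top x_{12})a_{12}^\perp\}$. Taking $u$ to be the second column of $\Omega^{1/2}$ gives $\hat\theta$ and $\theta$.

Let $\operatorname{Av}$ denote the average over lists of disjoint dyads. Expanding the product and using symmetry,
$$\hat\theta(u)=\sum_{k=0}^J\binom Jk(-M)^{-k}\operatorname{Av}\big\{u^\top(I+\Xi_{e_0})N(I+\Xi_{e_1})\cdots N(I+\Xi_{e_k})v\big\}.\tag{C.6}$$

**Step II. Group the terms by degree.** For complex $\omega$, put $D_\omega=N(\omega I-N)^{-1}$. It equals $\sum_{j\ge1}\omega^{-j}N^j$ for $|\omega|>M$. Define
$$F_0(\omega)=u^\top(I+D_\omega)v,\qquad F_r(\omega)=\mathcal U_r\{(I+D_\omega)u,\ D_\omega,\ (I+D_\omega)v\}\quad(r\ge1).$$
In the $k$th average of (C.6), the terms with exactly $r\ge1$ factors $\Xi$ have the form
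$$u^\top N^{j_0}\Xi N^{j_1}\cdots\Xi N^{j_r}v.$$
Here $j_0,j_r\ge0$, the other exponents are positive, and the exponents sum to $k$. The sum of their averages is the coefficient of $\omega^{-k}$ in $F_r$. The same holds for $r=0$. Integrating over a large circle therefore gives
$$\hat\theta(u)=\sum_{r=0}^{J+1}\frac1{2\pi\mathrm i}\oint(1-\omega/M)^JF_r(\omega)\,\frac{d\omega}\omega.$$

The matrix $D_\omega$ extends analytically to $\omega=0$, where it equals minus the projection onto the range of $N$. Hence $F_0(0)=\theta(u)$.

Fix $\rho\in(4\kappa/3,1)$, and put $\varepsilon=(1-\sqrt\rho)/M$. The circle $\mathcal K=\{|\omega-M|=M-\varepsilon\}$ encloses the nonzero eigenvalues of $N$ but not zero. By the residue theorem,
$$\hat\theta(u)-\theta(u)=\sum_{r=1}^{J+1}F_r(0)+\sum_{r=0}^{J+1}\frac1{2\pi\mathrm i}\oint_{\mathcal K}(1-\omega/M)^JF_r(\omega)\,\frac{d\omega}\omega.\tag{C.7}$$

**Step III. Bound the two sums.** For $\omega\in\mathcal K$ and $\lambda\in[1/M,M]$,
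$$|\omega-\lambda|\ge\lambda-\varepsilon\ge\sqrt\rho\,\lambda.$$
So $\|D_\omega\|\le\rho^{-1/2}$. By Lemma B.3 and homogeneity, $\|F_r(\omega)\|_{L^2}$ is bounded uniformly in $r$, $n$ and $\omega\in\mathcal K$. On $\mathcal K$, we also have $|\omega|\ge\varepsilon$ and $|1-\omega/M|^J=(1-\varepsilon/M)^J$. Since $J\ge\log^2n$, the second sum in (C.7) is smaller in $L^2$ than every power of $1/n$.

For the first sum, $\|D_0\|\le1$ and $\|I+D_0\|\le1$. Lemma B.3, including its orthogonality statement, gives
$$\Big\|\sum_{r=1}^{J+1}F_r(0)\Big\|_{L^2}\lesssim\{n(1-\rho)\}^{-1/2}+J^2n^{-3/4}.$$
Choose $\rho=(1+4\kappa/3)/2$, so that $1-\rho=\frac23(3/4-\kappa)$. For all large $n$, uniformly over $\mathcal P_n$ and $\|u\|\le\sqrt M$,
$$E\{\hat\theta(u)-\theta(u)\}^2\lesssim\Delta_n^2.\tag{C.8}$$
This proves the first claim.

When $u$ is the second column of $\Omega^{1/2}$, we have $F_0(0)+F_1(0)=\overline{a^\perp b^\perp}$. The sum of $F_r(0)$ over $r\ge2$ has $L^2$ norm $\lesssim[\rho/\{n(1-\rho)\}]^{1/2}+J^2n^{-3/4}$. If $\kappa=0$, then $\rho$ can be arbitrarily small, which proves the second claim. ∎

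### C.6 Proof of Theorem 5.2

Part 1 holds because $(A,B_\pi,C)$ and $(A,B,C)$ have the same distribution under $\mathrm H_{0\mathrm s}$, and rejection requires a $p$-value of at most $\alpha$. Part 2 follows from Theorem 5.1 and Chebyshev's inequality. We prove part 3.

**Step I. Moments of the residual network.** Take $u$ in (C.8) to be the third column of $\Omega^{1/2}$, so that $u^\top x_{ij}=1$. Since $Ea_{12}^\perp=0$, we obtain $E(\overline{\tilde a})^2\lesssim\Delta_n^2$.

Next, put $\hat v=\Omega^{1/2}(1,0,-\hat\gamma_{12}^\top)^\top$. This vector is independent of $x_{12}$, so $E\tilde a_{12}^2=E\|\hat v\|^2$. For a unit vector $u$, the scalar $u^\top\hat v$ is given by (C.6) on the other $n-2$ units, with the factor $I+\Xi_{e_0}$ deleted. Steps II and III of Section C.5 then apply, with $(I+D_\omega)u$ replaced by $D_\omega u$ in $F_r$ for $r\ge1$. They give
$$E[u^\top\{\hat v-(I+D_0)v\}]^2\lesssim\Delta_n^2.$$
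Summing over an orthonormal basis yields $E\tilde a_{12}^2\lesssim1+d\Delta_n^2\lesssim n\Delta_n^2$.

**Step II. The permutation distribution.** By Assumption 2.2, $Eb_{12}^2\le M$ and $\operatorname{Var}(b_{12}^2)\le M^3$. Disjoint dyads are independent, so the event $\mathcal B=\{\overline{b^2}\le2M\}$ has probability $1-O(1/n)$ uniformly over $\mathcal P_n$. Permuting $B$ leaves $\tilde a$ unchanged. By (A.2) and Step I,
$$E\{1_{\mathcal B}\,E^\pi(\hat\theta^\pi)^2\}\lesssim\Delta_n^2.\tag{C.9}$$

**Step III. Power.** Put $s=t\Delta_n/(2M)$. We may assume $s>(K_M/\alpha)^{1/2}\Delta_n$, since otherwise $\alpha t^2\lesssim1$ and the claim is trivial.

If $|\vartheta|\ge t\Delta_n$, then $|\theta|\ge2s$, and Theorem 5.1 gives $P(|\hat\theta|<s)\lesssim t^{-2}$. When $|\hat\theta|\ge s$, the second rejection condition holds and the $p$-value is at most $E^\pi(\hat\theta^\pi)^2/s^2$. By (C.9) and Markov's inequality, this bound exceeds $\alpha$ on $\mathcal B$ with probability $\lesssim1/(\alpha t^2)$. Adding these two probabilities and $P(\mathcal B^c)$ completes the proof. ∎
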